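# The Best Index Policy for Playout Bandits with Normal and Viral Items, for Discount Factors Near One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the restless bandit of Meshram, Gopalan and Manjunath for playlist creation, in which normal items recover when rested and viral items fade when rested. We ask how far their Whittle index policy can be improved by changing the index. We assume that there is at least one viral item and that the normal items start fully recovered. Recovery and forgetting rates lie in $(0,1]$. For every discount factor $\beta\in(0,1]$, where $\beta=1$ means average reward, the worst-case ratio of the Whittle index policy to the optimum is exactly $1/(1+\beta)$. No index policy has a ratio above $2/(1+\sqrt{1+4\beta^2})$. For $0.96\le\beta\le1$, an explicit change to the viral index attains this bound. For average reward, the guarantee can therefore be raised from $1/2$ to $(\sqrt5-1)/2$ and no further.

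**Keywords:** restless multi-armed bandit; recommendation systems; Whittle index; approximation ratio; lower bounds

## 1 Introduction

A playlist system must allow for the effect of its own choices on the listener. Meshram, Gopalan and Manjunath [1] model this with two kinds of items. Interest in a normal (type A) item drops when it is played and then recovers. Interest in a viral (type B) item peaks when it is played and then fades. They derive the Whittle index [2] of both types in closed form and compare it with the myopic policy in simulations. They do not bound its distance from the optimum.

The two types interfere with each other. The index of a viral item is calculated as if the item, once started, would be played forever. A slightly better normal item can interrupt it at every second step and destroy all of its reward. Raising the index of the item just played prevents this, but can lock the system into an inferior item. We determine the best compromise that an index can make.

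### 1.1 Related Literature

With type A arms alone, the model is a recharging bandit. Immorlica and Kleinberg [3] give a $1/2$ guarantee for the greedy policy and an approximation scheme when recovery is concave. Linear programming methods give essentially $1-1/e$ for monotone payoffs [4, 5]. For geometric recharge, Palma Foster and Tardos [6] show that no-regret learners are $0.77$-competitive. These results require that resting never lowers an arm's reward, which excludes viral items.

Guha, Munagala and Shi [7] give a 2-approximation for monotone restless bandits, using a multiplier computed from all the arms together. They also show that every index policy loses some constant factor on two-state feedback bandits; see also [8]. They do not determine the best factor.

A viral item resembles an arm with a switching cost. For such arms no index is optimal [9], and the idea of favouring the arm just played is taken from that literature [10].

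Our decomposition of reward by index level is in the spirit of partial conservation laws [11]. Lemma 4 is related to the $1-1/e$ bound for the greedy policy in blocking bandits [12], where priorities are fixed. Our priorities vary with time, and we use the one-sided maximal inequality of Hardy, Littlewood and Riesz [13].

### 1.2 Contributions

The following results assume at least one viral item, normal items that start fully recovered, and rates in $(0,1]$.

1. The Whittle index policy has worst-case ratio exactly $1/(1+\beta)$, for every $\beta\in(0,1]$. See Section 3.
2. No index policy has ratio above
$$x_\beta:=\frac{2}{1+\sqrt{1+4\beta^2}},$$
the positive root of $x+\beta^2x^2=1$. The examples have at most three items, all of rate one. See Section 4.1.
3. For $0.96\le\beta\le1$, a closed form index attains $x_\beta$. See Section 4.2.

At $\beta=0.99$, the value used in most experiments of [1], the two ratios are $0.5025\ldots$ and $0.6214\ldots$. Section 5 examines the assumptions.

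## 2 Preliminaries and Model Description

There are $N$ arms, and one is played in each step $t=0,1,\ldots$. An arm has a hidden state in $\{0,1\}$ and parameters $0<p\le1$ and $0\le\rho_0\le\rho_1\le1$. A play in state $i$ has expected reward $\rho_i$.

- A *normal* arm moves to state 0 when played. When idle, it moves from 0 to 1 with probability $p$.
- A *viral* arm moves to state 1 when played. When idle, it moves from 1 to 0 with probability $p$.

There are no other transitions. The belief $\pi$ is the probability of state 0. Since a play resets the state, beliefs depend only on past actions, and it suffices to consider deterministic schedules.

An instance is *admissible* if it has a viral arm and every normal arm starts in state 1. The initial beliefs of viral arms are arbitrary.

Let $r_t$ be the expected reward in step $t$. For $\beta<1$, put $w_t=(1-\beta)\beta^t$ and $J=\sum_t w_tr_t$. For $\beta=1$, use $w_t=1/T$ on $0\le t<T$ and take the lower limit as $T\to\infty$. In that case we suppress error terms $O(N/T)$; all of them are uniform in the level $\lambda$ used below. Let $J^*$ be the optimal value. For a set $S$ of steps, write $|S|=\sum_{t\in S}w_t$.

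**Definition 1.** An *index* is any real function of an arm's type, parameters and current belief. It may depend on $\beta$. Its policy plays an arm of largest index, with ties going to the smallest label. The *ratio* of the policy is the infimum of $J/J^*$ over admissible instances with $J^*>0$.

We recall the Whittle indices from [1]. For a viral arm,
$$W(\pi)=(1-\beta)\bigl(\pi\rho_0+(1-\pi)\rho_1\bigr)+\beta\rho_1. \tag{1}$$

The *age* $\tau$ of a normal arm is the number of steps since its last play, or $\infty$ if it has not been played. Its expected reward is $f(\tau)=\rho_1-(\rho_1-\rho_0)(1-p)^{\tau-1}$, with $0^0=1$. Put
$$\delta_\tau=f(\tau+1)-f(\tau),\qquad [\tau]=1+\beta+\cdots+\beta^{\tau-1}.$$
As a function of age, its index is
$$W(\tau)=f(\tau)-\beta[\tau]\delta_\tau,\qquad W(\infty)=\rho_1. \tag{2}$$
For $\beta=1$, this is the limit of the discounted formula. (The average reward formula displayed in [1] has a factor $K$ where the limit gives $K+1$.) We have
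$$W(\tau)-W(\tau-1)=[\tau](\delta_{\tau-1}-\beta\delta_\tau)\ge0, \tag{3}$$
and $W(\tau)\to\rho_1$.

## 3 Towards the Ratio of the Whittle Index Policy

### 3.1 Decomposition by levels

Fix a level $\lambda\ge0$. A normal arm is *ripe* if its index exceeds $\lambda$. It is *waiting* if it is ripe and is not played.

If $\rho_1>\lambda$, let $d$ be the least age at which the arm is ripe. Its *demand* is $1/[d]$, and a play at age $\tau$ has *credit*
$$g_\lambda(\tau)=\begin{cases}1,&\tau\ge d,\\ \beta^{d-\tau}[\tau]/[d],&\tau<d.\end{cases}$$
If $\rho_1\le\lambda$, demand and credit are zero. Credits lie in $[0,1]$, and they add up to rewards as follows.

**Lemma 1.** For $\mu\ge0$,
$$f(\tau)\le\mu+\int_\mu^\infty g_\lambda(\tau)\,d\lambda,$$
with equality if $\mu\le W(\tau)$.

The proof is in Appendix A.1. Given a schedule and a level, define the following.

- $R$ is the sum of $w_tg_\lambda(\tau)$ over all normal plays.
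- $D$ is the total demand, and $\bar D=\min\{1,D\}$.
- $U$ is the set of steps in which a ripe arm is played.
- $Q$ is the set of steps in which no arm is waiting.

A waiting arm is still ripe in the next step. Hence
$$\text{if no arm is ripe in step }t\ge1,\text{ then }t-1\in Q\text{ and }t\in Q. \tag{4}$$

The next three lemmas hold for every schedule on an admissible instance. They are proved in Appendices A.2–A.4.

**Lemma 2.** $\max\{|U|,\,D|Q|\}\le R\le\bar D$.

**Lemma 3.** Let $\mu\ge0$. If each viral arm has Whittle index at most $\mu$ when it is first played, then
$$J\le L(\mu):=\mu+\int_\mu^\infty\bar D\,d\lambda .$$

**Lemma 4.** If every step lies in $U\cup Q$, then $R\ge1-e^{-D}\ge(1-1/e)\bar D$.

### 3.2 The exact ratio

The index of an idle viral arm never rises, and that of a played viral arm never falls. A normal arm that has not been played has constant index. Since ties are broken in a fixed order, we obtain two properties.

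- **(P1)** Different viral arms are never played in consecutive steps.
- **(P2)** A viral arm played in step 0 is played forever.

We write $\ell_t$ for the largest index in step $t$.

**Theorem 1.** For every $\beta\in(0,1]$, the Whittle index policy has ratio exactly $1/(1+\beta)$ on admissible instances.

*Proof.* Let $A(a)$ be the normal arm with $p=1$, $\rho_0=0$ and $\rho_1=a$. Let $B(c)$ be the viral arm with $p=1$, $\rho_0=0$ and $\rho_1=c$. Take one of each, both in state 1, with $a>c$. The policy alternates between them, starting with $A(a)$, and earns $a/(1+\beta)$. Playing $B(c)$ forever earns $c$. Letting $a\downarrow c$ shows that the ratio is at most $1/(1+\beta)$.

For the converse, let $\kappa$ be the largest initial index of a viral arm. By Lemma 3, $J^*\le L(\kappa)$. If step 0 is viral, then $D=0$ above $\kappa$, and (P2) gives $J=\kappa=L(\kappa)$. So assume that step 0 is normal.

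By (1), every viral arm has $\beta\rho_1\le\kappa$. The arm attaining $\kappa$ has $\rho_1\ge\kappa$, so $\ell_t\ge\beta\kappa$ for all $t$.

Fix $\lambda\ge\kappa$ with $D>0$. Let $I=\{t:\ell_t\le\lambda\}$, and let $S$ be the set of viral steps with $\ell_t>\lambda$. Then $U$, $I$ and $S$ partition the steps, and $0\notin I$. By (4), $|Q|\ge|I|/\beta$. Lemma 2 gives
$$(1+\beta)R\ge|U|+D|I|\ge\bar D-|S|.$$
The outer inequality is trivial when $D=0$.

Put $e_t=\min\{\ell_t,\kappa\}$ in normal steps and $e_t=r_t-(\ell_t-\kappa)^+$ in viral steps. Lemma 1 with $\mu=0$ gives
$$J\ge\sum_tw_te_t+\int_\kappa^\infty(R+|S|)\,d\lambda\ \ge\ \sum_tw_te_t+\frac{L(\kappa)-\kappa}{1+\beta}.$$
It remains to show that $(1+\beta)\sum_tw_te_t\ge\kappa$.

Call a viral step *deficient* if $r_t<\ell_t$. Every other step has $e_t=\min\{\ell_t,\kappa\}\ge\beta\kappa$, and $e_0=\kappa$.

Let $t$ be deficient, and let the arm played have $\rho_1=c$. By (P1), step $t+1$ is not deficient. Also $\ell_{t+1}\ge c$. We claim that
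$$e_t+\beta e_{t+1}\ge\beta\kappa .$$
If $c\ge\kappa$, then $e_{t+1}=\kappa$, and $e_t\ge0$ because $\ell_t-\kappa\le(1-\beta)r_t$. If $c<\kappa$, the left side is at least $r_t+\beta c\ge\ell_t\ge\beta\kappa$.

Pair each deficient step with its successor. The contributions to $(1+\beta)\sum_tw_te_t$ are at least

- $\kappa(w_0+w_1)$ from step 0,
- $\kappa(w_{t+1}+w_{t+2})$ from a pair $\{t,t+1\}$,
- $\kappa w_{t+1}$ from any other step $t$.

These sum to $\kappa$. ∎

## 4 The Best Index Policy

### 4.1 A bound for every index

**Theorem 2.** For every $\beta\in(0,1]$, every index policy has ratio at most $x_\beta$. This holds already on admissible instances with at most three arms, all with $p=1$.

*Proof.* Suppose that the policy guarantees a fraction $x>0$ on these instances. Let $u(a)$ be the index of $A(a)$ in state 1. Let $H(c)$ and $C(c)$ be the indices of $B(c)$ in states 1 and 0. From state 0, playing $B(c)$ forever earns $\beta c$.

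The guarantee forces four properties.

1. **$C(c)\le H(c)$.** Otherwise two copies of $B(c)$, started in state 0, alternate and earn nothing.
2. **If $c'>c/(\beta x)$, then $C(c')>H(c)$.** Otherwise take $B(c)$ in state 1, labelled first, and $B(c')$ in state 0. The policy earns $c<x\beta c'$.
3. **If $u(a)\le H(c)$, then $a\le c/x$.** Take $B(c)$ in state 1, labelled first, and two copies of $A(a)$. The policy earns $c$, while alternating the copies earns $a$.
4. **If $u(a)>C(c)$, then $a\ge x\beta c$.** Take $B(c)$ in state 0 and two copies of $A(a)$. Some copy is always in state 1, so $B(c)$ is never played and the policy earns at most $a$.

For $0<c<x$, define
$$l(c)=\sup\{a\in(0,1]:u(a)\le C(c)\}.$$
Properties 1, 3 and 4 give $x\beta c\le l(c)\le c/x<1$.

Fix $s>v>1/(\beta x)$. Choose $K$ with $v^K/(\beta x^2)<s^K$, and put $c_k=c_0v^k$, where $c_0>0$ is small enough that $c_K<x$. Then $l(c_K)/l(c_0)<s^K$. Hence $l(c_{k+1})<s\,l(c_k)$ for some $k<K$.

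We can therefore choose $a,b\in(0,1]$ with
$$a>l(c_{k+1}),\qquad u(b)\le C(c_k),\qquad a<sb.$$
By properties 1 and 2,
$$u(a)>C(c_{k+1})>H(c_k)\ge C(c_k)\ge u(b).$$

Now take $B(c_k)$ in state 0, labelled first, together with $A(a)$ and $A(b)$. The policy never plays $A(b)$. It never plays $B(c_k)$ twice in succession, so that arm earns nothing. Arm $A(a)$ cannot pay in two consecutive steps. Hence $J\le a/(1+\beta)$.

Alternating $A(a)$ and $A(b)$ earns $(a+\beta b)/(1+\beta)$. Thus
$$x\le\frac{a}{a+\beta b}<\frac{s}{s+\beta}.$$
Letting $s\downarrow1/(\beta x)$ gives $x+\beta^2x^2\le1$. ∎

### 4.2 An index that attains the bound

Keep the Whittle index for normal arms. For a viral arm, use
$$\widetilde W(\pi)=\begin{cases}\rho_1/x_\beta,&\pi=0,\\ W(\min\{\pi,p\}),&\pi>0.\end{cases} \tag{5}$$
For $\beta=1$, this multiplies the index of a viral arm known to be in state 1 by the golden ratio and changes nothing else. Note that $\widetilde W\ge W$, and that (P1) and (P2) still hold.

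**Theorem 3.** For $0.96\le\beta\le1$, this policy earns at least $x_\beta J^*$ on every admissible instance. Hence $x_\beta$ is exactly the best ratio of an index policy for these $\beta$.

*Proof.* Write $x=x_\beta$. We will use
$$1/x=1+\beta^2x,\qquad 0.618<x<0.632<1-1/e,\qquad x\beta(1+\beta)>1 .$$

*Step 1: reduction to one viral arm.* Suppose that step 0 plays a viral arm with $\rho_1=c$. It is played forever, and Lemma 3 gives $J^*\le L(\ell_0)=\ell_0$. If its initial belief is 0, then $J=c=x\ell_0$. Otherwise $J\ge\beta c\ge x\ell_0$.

So assume that step 0 is normal. After any idle step, a viral arm has index $W(p)$. Only the viral arm with the largest $W(p)$ can therefore ever be played, with ties decided by label. For this arm, put
$$c=\rho_1,\qquad y=p\rho_0+(1-p)\rho_1,\qquad \kappa=W(p)=\beta c+(1-\beta)y .$$
Thus $y$ is its reward when exactly one step separates two of its plays. We have $y\le\kappa\le c$, and $\ell_t\ge\kappa$ for all $t$.

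We claim that
$$J^*\le\max\{\kappa/\beta,\ L(\kappa)\}. \tag{6}$$
Consider any schedule. Before its first normal play, each step earns at most $\kappa/\beta$. From that play onwards, it is a schedule for an admissible instance in which every viral arm idles before it is played. Lemma 3 applies to this part with $\mu=\kappa$, which proves (6).

*Step 2: classification of steps.* A viral step is an *entry* if it follows a normal step, and a *repeat* otherwise. A normal step is a *lead* if an entry follows it, and *ordinary* otherwise.

Let entries, repeats and ordinary steps have total weights $z$, $k$ and $m$. The leads have weight $z/\beta$, so
$$m+k+z+z/\beta=1 .$$
Every run of normal steps except the first begins by displacing the viral arm. It therefore begins with an index of at least $c/x$.

Put $\theta=1/(1+\beta)$ if step 1 is an entry, and $\theta=1$ otherwise. Then $\bar D\le\theta$ at all levels $\lambda\ge\kappa$. Indeed, if step 1 is an entry, then $\ell_1=\kappa$. Only the normal arm played in step 0 can then have $\rho_1>\kappa$, and it has $d\ge2$.

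*Step 3: bounds at each level.* If $\lambda\ge c/x$, a ripe arm is played whenever one exists. Lemma 4 gives
$$R\ge x\bar D. \tag{7}$$
For $\kappa\le\lambda<c/x$, we show that
$$R-x\bar D\ \ge\ (1-x)z/\beta-(2x-1)m-x\theta k. \tag{8}$$

First let $D=0$. The viral arm is then never displaced, so there is at most one entry. For $\beta<1$, we have $k=\beta z/(1-\beta)\ge24z$, and the right side of (8) is nonpositive. For $\beta=1$, it is at most $1/T$.

Now let $D>0$. No arm is ripe at an entry, so entries and leads lie in $Q$ by (4). A normal step outside $U$ also has no ripe arm. Hence a step outside $Q$ is either a repeat or an ordinary step in $U$.

Lemma 2 gives $R\ge x\bar D|Q|+(1-x)|U|$. Therefore
$$R-x\bar D\ge(1-x)|U|-x\bar D(1-|Q|)\ge(1-x)|U\cap Q|-(2x-1)m-x\theta k .$$
Every run of normal steps begins with a ripe play. For the first run, this is because $D>0$. If a run ends in a lead, its last ripe play lies in $Q$ by (4) and weighs at least as much as the lead. Thus $|U\cap Q|\ge z/\beta$, which proves (8).

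*Step 4: comparison with $L(\kappa)$.* Let $Y$ be the weighted reward of the entries. By Lemma 1,
$$J=\kappa(m+z/\beta)+ck+Y+\int_\kappa^\infty R\,d\lambda .$$
Subtract $xL(\kappa)$, apply (7) and (8), and write $x\kappa=x\kappa(m+k+z+z/\beta)$. Put $\eta=x(1-\beta)<0.026$. The coefficients of $k$, $m$ and $z$ are, respectively,
$$\begin{aligned}
c-x\kappa-x\theta(c/x-\kappa)&=(1-\theta)(c-x\kappa),\\
(1-x)\kappa-(2x-1)(c/x-\kappa)&=\eta y+\bigl(x\beta(1+\beta)-1\bigr)c,\\
\bigl(\kappa-x(1+\beta)\kappa+(1-x)(c/x-\kappa)\bigr)/\beta&=-\eta y .
\end{aligned}$$
Consequently,
$$J-xL(\kappa)\ \ge\ Y+\eta y(m-z)+(1-\theta)(1-x)yk. \tag{9}$$
For $\beta=1$, we have $\eta=0$, so the right side is nonnegative.

For $\beta<1$, an entry in step $t$ costs $\eta yw_t$ in (9). Let $t\ge2$. If step $t-2$ is normal, it is ordinary, and its contribution $\eta yw_{t-2}$ covers the cost. If step $t-2$ is viral, the entry earns $y$ and covers its own cost.

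Suppose finally that step 1 is an entry. There are two cases.

- If step 2 is a repeat, it contributes $\beta^2(1-x)yw_1/(1+\beta)\ge0.16\,yw_1$.
- Otherwise step 2 plays the same normal arm as step 0. All indices in step 3 equal those in step 1, so step 3 is an entry. After covering its own cost, it leaves $(1-\eta)\beta^2yw_1$.

Either amount covers $\eta yw_1$. Hence $J\ge xL(\kappa)$.

*Step 5: comparison with $\kappa/\beta$.* This is needed only for $\beta<1$. Every step other than an entry earns at least $\kappa$. The first entry has weight at most $1-\beta$. Each later entry follows a run of normal steps whose first step has larger weight and earns at least $c/x\ge\kappa/x$. Since $z\le1/2$,
$$J\ \ge\ \kappa\Bigl(1-z+(1/x-1)\bigl(z-(1-\beta)\bigr)\Bigr)\ \ge\ \kappa\Bigl(\frac1{2x}-0.025\Bigr)\ \ge\ 0.76\,\kappa\ \ge\ \frac{x\kappa}{\beta}.$$

By (6), $J\ge xJ^*$. Theorem 2 gives the matching upper bound. ∎

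## 5 Variants of the Assumptions

**Small discount factors.** Theorem 3 cannot hold for all $\beta$. Take $a=c\sqrt{1+\beta}$.

- If $u(a)\le H(c)$, property 3 bounds the ratio by $1/\sqrt{1+\beta}$.
- Otherwise take $A(a)$ and $B(c)$, both in state 1. The policy earns at most $a/(1+\beta)$ while $J^*\ge c$, which gives the same bound.

This bound is below $x_\beta$ when $\beta\le1/2$.

**The initial state.** For $\beta<1$, Theorem 1 needs an assumption on how normal arms start. Start $A(a)$ and $B(c)$ in state 0 and $A(b)$ in state 1, with $a>c$ and $b<\beta c$. The Whittle index policy earns $\beta a/(1+\beta)$. Alternating $A(b)$ and $A(a)$ earns $(b+\beta a)/(1+\beta)$. The quotient tends to $1/2$ as $a\downarrow c$ and $b\uparrow\beta c$.

**Endpoint parameters.** In [1], the reward probabilities lie strictly between 0 and 1. This does not affect the results. Replacing every $\rho_i$ by $\epsilon+(1-2\epsilon)\rho_i$ changes the value of every schedule by at most $\epsilon$. The instances needed for Theorem 2 have $J^*\ge\beta c_0$, and $c_0$ is chosen independently of the index, so we may let $\epsilon\to0$.

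The choice $p=1$, in contrast, is essential to our proof of Theorem 2. For $p<1$, a discontinuous index can read an arm's exact age from its belief. We make no claim about the best ratio when $p=1$ is excluded.

## 6 Conclusion

On admissible playout bandits, the Whittle index policy guarantees exactly $1/(1+\beta)$ of the optimal reward. For $\beta\ge0.96$, including average reward, the best guarantee of any index is exactly $2/(1+\sqrt{1+4\beta^2})$. It is reached by changing only the viral index. A better guarantee requires more than ranking items by their own parameters and current beliefs. We have not determined the best ratio for smaller $\beta$, or for arbitrary initial beliefs of the normal arms.

## References

1. R. Meshram, A. Gopalan and D. Manjunath. A hidden Markov restless multi-armed bandit model for playout recommendation systems. arXiv:1704.02894, 2017.
2. P. Whittle. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.* 25A, 1988.
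3. N. Immorlica and R. Kleinberg. Recharging bandits. *Proc. FOCS*, 2018.
4. O. Papadigenopoulos, C. Caramanis and S. Shakkottai. Non-stationary bandits under recharging payoffs: Improved planning with sublinear regret. arXiv:2205.14790, 2022.
5. A. Foussoul, V. Goyal, O. Papadigenopoulos and A. Zeevi. Last switch dependent bandits with monotone payoff functions. arXiv:2306.00338, 2023.
6. C. Palma Foster and É. Tardos. Learning in strategic queuing with geometric recharge: From bandits to systems. arXiv:2610.19179, 2026.
7. S. Guha, K. Munagala and P. Shi. Approximation algorithms for restless bandit problems. *J. ACM* 58, 2010.
8. R. Ortner, D. Ryabko, P. Auer and R. Munos. Regret bounds for restless Markov bandits. arXiv:1209.2693, 2012.
9. J. S. Banks and R. K. Sundaram. Switching costs and the Gittins index. *Econometrica* 62, 1994.
10. M. Asawa and D. Teneketzis. Multi-armed bandits with switching penalties. *IEEE Trans. Automat. Control* 41, 1996.
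11. J. Niño-Mora. Restless bandits, partial conservation laws and indexability. *Adv. Appl. Probab.* 33, 2001.
12. S. Basu, R. Sen, S. Sanghavi and S. Shakkottai. Blocking bandits. *Proc. NeurIPS*, 2019.
13. F. Riesz. Sur un théorème de maximum de MM. Hardy et Littlewood. *J. London Math. Soc.* 7, 1932.

## A Appendix

### A.1 Proof of Lemma 1

The case $\tau=\infty$ is immediate. Otherwise, the levels at which the least ripe age is $d\ge2$ form the interval $[W(d-1),W(d))$. Using the same definitions at negative levels if necessary, (3) gives
$$\int_{W(\tau)}^\infty g_\lambda(\tau)\,d\lambda=[\tau]\sum_{d>\tau}\beta^{d-\tau}(\delta_{d-1}-\beta\delta_d)=\beta[\tau]\delta_\tau=f(\tau)-W(\tau).$$
The credit equals 1 below $W(\tau)$ and is at most 1 above it. Both claims follow. ∎

### A.2 Proof of Lemma 2

Clearly $|U|\le R\le1$. Fix a normal arm with $\rho_1>\lambda$. It waits until its first play, which is ripe.

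Divide the steps in which it is not waiting into *blocks*. A ripe play in step $s$ starts a block $[s,s+d)$, of weight $w_s[d]$. An unripe play in step $t$, at age $\tau<d$, extends the current block by $[t+d-\tau,t+d)$, of weight $w_t\beta^{d-\tau}[\tau]$.

In both cases, the weighted credit of the play equals the added weight divided by $[d]$. The total credit of a block is therefore its weight times the arm's demand. For $\beta=1$, cutting the last block at $T$ leaves an excess credit of at most $1/T$.

The blocks of each arm are disjoint and cover $Q$. Summing over arms gives $D|Q|\le R\le D$. ∎

### A.3 Proof of Lemma 3

Write $J-\mu=\sum_tw_t(r_t-\mu)$. By Lemmas 1 and 2, normal plays contribute at most $\int_\mu^\infty\bar D\,d\lambda$.

A viral arm with $\rho_1\le\mu$ contributes at most zero. This covers every played viral arm when $\beta=1$. If $\rho_1>\mu$ and the arm is first played in step $s$, it contributes at most
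$$w_s\Bigl(r_s-\mu+\frac{\beta}{1-\beta}(\rho_1-\mu)\Bigr)=\frac{w_s}{1-\beta}\bigl((1-\beta)r_s+\beta\rho_1-\mu\bigr)\le0,$$
by (1) and the hypothesis. ∎

### A.4 Proof of Lemma 4

Let $I$ be the complement of $U$, and put $\iota=|I|$. If $\iota=0$, then $R=1$. Otherwise define
$$M(s)=\sup_{j\ge1}\frac{|I\cap[s,s+j)|}{|[s,s+j)|}\le1 .$$

Consider a block from Appendix A.2 that starts at $s$ and has total weighted credit $G\ge w_s$. Its intersection with $I$, weighted by the arm's demand, is at most
$$GM(s)\le w_sM(s)+G-w_s .$$
The blocks of each arm cover $I$, since $I\subseteq Q$. Each step of $U$ starts exactly one block. Summing over all blocks gives
$$D\iota\le\sum_{s\in U}w_sM(s)+R-(1-\iota). \tag{10}$$

For $0<v<1$, we have $|\{M>v\}|\le\iota/v$. To see this, take the first step with $M>v$ and an interval starting there in which $I$ has relative weight above $v$. Repeat from the first such step beyond that interval. The resulting intervals are disjoint, cover $\{M>v\}$, and have total weight at most $\iota/v$.

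Since $M=1$ on $I$, it follows that
$$\sum_{s\in U}w_sM(s)\le\int_0^1\bigl(\min\{1,\iota/v\}-\iota\bigr)\,dv=-\iota\ln\iota .$$
By (10), $R\ge1-\iota+D\iota+\iota\ln\iota$. The right side is smallest at $\iota=e^{-D}$, where it equals $1-e^{-D}$. Finally, $1-e^{-D}\ge(1-1/e)\min\{1,D\}$, because the left side is concave and increasing in $D$. ∎
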